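# SIMULATION-BASED PREDICTION AT THE SQUARE-ROOT RATE FOR DIFFUSIVE OBSERVATIONS: A SPLITTING ESTIMATOR AND A SHARP THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation-based prediction estimates the future performance of a stationary Markov process from the current value of a $d$-dimensional observation. Estimators that wait for a simulated path to reproduce this value, or smooth over nearby values, deteriorate as $d$ grows. We study observations that move by small steps, with uniformly elliptic covariance $a$ and a drift satisfying a moment condition. From stationary starts and restarts of a black-box simulator, we build a parallel estimator with error $O(n^{-1/2})$ after $n$ units of simulated time. Error and cost are averaged over observed values in a bounded window. The bound holds in every fixed dimension, uniformly in the resolution of the observation, if $a$ evolves as a semimartingale with suitable moments. It also holds for arbitrary dependence of $a$ on the hidden state if $(\operatorname{tr}a)^2/\operatorname{tr}(a^2)$ stays uniformly above $d-1$. For $d\ge3$ and general bounded performance functions, this threshold is sharp among all black-box algorithms. For $d\ge2$, continuous paths and bounded drift, we show that the minimax convergence exponent is the smaller of $1/2$ and an Aleksandrov–Krylov occupation exponent.

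## 1 INTRODUCTION

A manager who forecasts a service or production system by simulation seldom knows the full state that the model requires. Lim and Glynn (2023) formulated this problem for a Markov process $X$ with stationary law $\pi$, an observation $Y_u=f(X_u)\in\mathbb R^d$, and a performance function $g$. The quantity to be computed is

$$k_t(y)=\mathbb E_\pi[g(X_t)\mid Y_0=y].$$

Their estimator follows a long path and launches sub-paths of length $t$ from states that agree with $y$. For discrete chains with $g=f$, Tang, Glynn, and Zheng (2025) reorganized it into independent regenerative cycles that run in parallel. Two difficulties named in their paper remain.

1. The observed value may be rare. If each coordinate ranges over $L$ values, a path needs on the order of $L^d$ transitions to see most values even once.
2. Time and state may be continuous. Lim and Glynn (2023) treat continuous observations by kernel smoothing, whose rate depends on dimension and smoothness. For $d\ge3$, even a continuously recorded diffusion path does not yield its stationary density at the square-root rate (Dalalyan and Reiß 2007).

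We show that both difficulties can be removed for diffusive observations, under Assumptions 1 and 2 below. Each time a path halves its distance to $y$, we split it into $2^{d-1}$ copies. A copy launched at distance $r$ runs for a time of order $r^2$, and both its cost and its variance turn out to be summable over the scales.

Splitting is classical; see Villén-Altamirano and Villén-Altamirano (1991), Glasserman et al. (1999), and, for steady-state probabilities, Bisewski et al. (2019). Del Moral and Murray (2015) resample at intermediate times to reach informative observations, and Giles and Haji-Ali (2024) branch paths on geometric time scales. Conditioning can also be carried out with Malliavin weights (Fournié et al. 2001), guided bridges (Delyon and Hu 2006; Saporiti et al. 2026), or a reverse process (Bayer and Schoenmakers 2014). These last methods work with known, regular coefficients.

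Our estimator sees only $f$ and $g$ along simulated paths. The difficulty is that two hidden states with the same observation may have very different chances of reaching $y$. We control this on average over $y$, and we determine when that is possible. The analytic ingredients come from elliptic equations. The condition $(\operatorname{tr}a)^2/\operatorname{tr}(a^2)>d-1$ and the associated $L^2$ inequality go back to Cordes (1956) and Talenti (1965). Related integrability results are due to Fabes and Stroock (1984), Kuo and Trudinger (2007), and Guerra et al. (2024). The radial example in Section 4 is of the type used by Pucci (1966). Our contribution is to show that these estimates govern the cost of prediction, from above and from below.

In Section 3, we construct the estimator and prove its square-root rate (Theorem 1). For diffusive lattice observations, error $\varepsilon$ then takes $O(\varepsilon^{-2})$ stationary starts and $O(L^2\varepsilon^{-2})$ transitions, on average over $y$, in every fixed dimension.

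In Section 4, we prove lower bounds for all adaptive black-box algorithms, allowing a general bounded $g$. For continuous paths with bounded drift, these identify the minimax exponent (Theorem 2) and show that the Cordes condition is the exact threshold for the square-root rate (Theorem 3).

## 2 THE MODEL, NOTATIONS, AND ASSUMPTIONS

Let $(X_u:u\ge0)$ be a strong Markov process on a general state space $S$ with stationary law $\pi$. We assume that $Y=f(X)$ is right-continuous with left limits. Units are chosen so that the observed values of interest lie in the window $D=[-1/2,1/2)^d$.

Put $r_j=2^{-j}$, and let $Q_j(y)$ be the dyadic subcube of $D$ of side $r_j$ that contains $y$. The observation has resolution $h=r_J$, and we write

$$p_J(y)=h^{-d}\,\mathbb P_\pi(Y_0\in Q_J(y)),\qquad k_{t,J}(y)=\mathbb E_\pi[g(X_t)\mid Y_0\in Q_J(y)].$$

We set $k_{t,J}=0$ where $p_J=0$. For observations in $h\mathbb Z^d$, $k_{t,J}$ is the exact predictor. For continuous observations we will let $J\to\infty$.

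We take $g$ real-valued and scale it so that $\mathbb E_x g(X_t)^2\le1$ whenever $f(x)\in D$. The case $g=f$ is treated one coordinate at a time.

A *black-box algorithm* makes a finite, adaptively chosen sequence of calls of two kinds:

- It may draw a state from $\pi$, at unit cost.
- It may restart an independent path from any state reached earlier and run it to a stopping time, at a cost equal to the simulated time.

It observes only $f$ and $g$ along these paths.

Let $V_0=(-5,5)^d$ and $\zeta_s=\inf\{u\ge s:Y_u\notin V_0\}$. We say that a function $\phi$ on $S$ has *drift* $b_\phi$ and *covariance* $a_\phi$ if, under every $\mathbb P_x$ with $f(x)\in V_0$,

$$\phi(X_{u\wedge\zeta_0})-\int_0^{u\wedge\zeta_0}b_\phi(X_s)\,ds$$

is a right-continuous, locally square-integrable martingale with predictable covariation $\int_0^{u\wedge\zeta_0}a_\phi(X_s)\,ds$. Conditions on drifts and covariances are imposed only on $f^{-1}(V_0)$. Fix constants $\Lambda,\Lambda_1\ge1$ and a function $B:S\to[1,\infty)$, and put $H=B^{2d}$.

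**Assumption 1** (Diffusive Observation) The jumps of $Y$ have maximum norm at most $h$. There is a function $\tilde f$ with $|\tilde f-f|_\infty\le\Lambda h$ whose drift $b$ and covariance $a$ satisfy $|b|\le B$ and $\Lambda^{-1}I\preceq a\preceq\Lambda I$. Moreover,

$$\mathbb E_\pi\Big(\int_0^{\zeta_1}H(X_u)\,du\Big)^2\le\Lambda_1. \tag{1}$$

We write $Z=\tilde f(X)$. The algorithm does not need to know $\tilde f$. Allowing $\tilde f\ne f$ accommodates rounded observations, such as queue lengths reported in buckets.

Condition (1) holds for a suitable $\Lambda_1$ if $B$ is bounded and either $Z$ is continuous or $h$ is small. Indeed, for a large constant $\lambda$, the function $\exp(\lambda\tilde f_1)$ then has drift bounded below by a positive constant. Hence $\sup_x\mathbb E_x\zeta_0$ is bounded, and the Markov property bounds the second moment.

Define the *effective rank* of a covariance matrix by $\operatorname{er}(a)=(\operatorname{tr}a)^2/\operatorname{tr}(a^2)\in[1,d]$.

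**Assumption 2** At least one of the following holds.

(a) There is $\nu>d-1$ such that $\operatorname{er}(a(x))\ge\nu$.

(b) Every entry of $a$ has a drift and a covariance, both bounded in absolute value by $B$.

Condition (a) allows any dependence of $a$ on the hidden state. It follows from Assumption 1 when $d\le2$. Condition (b) allows any condition number. It covers, for example, a covariance that switches among finitely many regimes at bounded rates.

Throughout, $C$ and $c$ are positive constants that may change from line to line. In Section 3 they depend only on $d,\Lambda,\Lambda_1,\nu$ unless stated otherwise. They never depend on $J$. For matrices, $|\cdot|$ is the Frobenius norm and $A:A'=\operatorname{tr}(AA')$.

## 3 THE SPLITTING ESTIMATOR AND ITS CONVERGENCE RATE

### 3.1 The Splitting Estimator

Fix $y\in D$. Let $z_j$ be the center of $Q_j(y)$, and put

$$U_j=\{w:|w-z_j|_\infty\le4r_j\},\qquad V_j=\{w:|w-z_j|_\infty<5r_j\}.$$

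Then $V_{j+1}\subset U_j$. On a path that starts outside $V_j$, a *level-$j$ passage* begins when $Y$ enters $U_j$ and ends when $Y$ next leaves $V_j$. The following passage begins at the next entrance into $U_j$.

For $j\le J$, the jump bound implies that the initial state $x$ of a passage satisfies

$$3r_j\le|f(x)-z_j|_\infty\le4r_j. \tag{2}$$

In particular, $f(x)\notin V_{j+1}$. A *level-$j$ branch* is a fresh path started from such a state and stopped at the time $\sigma$ when $Y$ leaves $V_j$. We write $\mathbb E^j_x$ for expectation over this branch.

Choose integers $1=m_0,m_1,\ldots$, each dividing the next. Our default choice is $m_j=2^{(d-1)j}$.

**Algorithm 1:** One replication, with output $(F,N)$.

1. Set $F=N=0$. Draw $X_0\sim\pi$ and simulate until $\zeta_1$. The part of the path on $[\zeta_0,\zeta_1]$ is the *root*.
2. From the initial state of each level-0 passage of the root, launch one level-0 branch.
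3. For $j=0,\ldots,J-1$, find the level-$(j+1)$ passages of every level-$j$ branch. From the initial state of each, launch $m_{j+1}/m_j$ independent level-$(j+1)$ branches.
4. While a level-$J$ branch has $Y\in Q_J(y)$, run a Poisson clock of rate $1/(m_Jh^d)$. At each ring, launch an independent sub-path of length $t$. Add its final value of $g$ to $F$, and add 1 to $N$.

Given $M$ independent replications, the estimator $\hat k(y)$ is

$$\frac{\sum_{p=1}^M F_p}{\sum_{p=1}^M N_p}$$

truncated to $[-1,1]$, with $0/0=0$.

### 3.2 Implementation and Cost

The replications need no communication, and all branches at one level run the same procedure. The estimator can therefore be distributed over threads either by replication or by branch. We first compute its mean and cost.

**Proposition 1** Under Assumption 1, $\mathbb EN=p_J(y)$ and $\mathbb EF=p_J(y)k_{t,J}(y)$. The expected cost of a replication is at most

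$$1+\mathbb E_\pi\zeta_1+\sum_{j=0}^Jm_j\,\mathbb P_\pi(Y_0\in V_j)+t\,p_J(y). \tag{3}$$

The integral of (3) over $y\in D$ is at most $C\sum_{j\le J}m_jr_j^d+t$.

*Proof of Proposition 1.* We have $\int_{\zeta_0}^{\zeta_1}=\int_0^1+\int_1^{\zeta_1}-\int_0^{\zeta_0}$. By stationarity, for bounded $\psi$,

$$\mathbb E_\pi\int_{\zeta_0}^{\zeta_1}\psi(X_u)\,du=\int\psi\,d\pi. \tag{4}$$

Let $\mathcal P_j$ be the collection of level-$j$ passages of the root, and let $\mathcal B_j$ be the collection of level-$j$ branches. A level-$j$ passage starts and ends outside $V_{j+1}$, and $V_{j+1}\subset U_j$. Thus $\mathcal P_{j+1}$ consists exactly of the level-$(j+1)$ passages of members of $\mathcal P_j$. The strong Markov property and induction on $j$ give

$$\mathbb E\sum_{e\in\mathcal B_j}\Psi(e)=m_j\,\mathbb E\sum_{e\in\mathcal P_j}\Psi(e) \tag{5}$$

for every nonnegative path functional $\Psi$.

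The members of $\mathcal P_J$ cover all the time that the root spends in $Q_J(y)$. Hence (4) and (5) give the two means. The members of $\mathcal P_j$ are disjoint in time and stay in $V_j$ until they end, which gives (3). Finally, a point belongs to $V_j$ for at most $10^d$ choices of the cube $Q_j$. Therefore $\int_D\mathbb P_\pi(Y_0\in V_j)\,dy\le10^dr_j^d$. □

### 3.3 Asymptotic Behavior of the Splitting Estimator

Three further propositions lead to the rate. Proposition 2 controls the size of the passages. Proposition 3 bounds the occupation density of one branch from any hidden state. Proposition 4 converts such a bound into a moment bound for a replication.

Define the *load* of a level-$j$ passage or branch $e$ by $\ell(e)=\int_e(r_j^{-2}+H(X_u))\,du$.

**Proposition 2** Suppose that Assumption 1 holds and $j\le J$.

(a) If $\tilde f=f$ or $r_j\ge4\Lambda h$, then $\mathbb E_x^j\ell\ge c$ for all $x$ satisfying (2).

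(b) We have $\int_D\mathbb E\sum_{e\in\mathcal P_j}\ell(e)^2\,dy\le Cr_j^{d-2}$.

*Proof of Proposition 2.* Write $r=r_j$. For (a), we may assume that $\mathbb E^j_x\ell<\infty$. Since $B\le r(r^{-2}+H)$,

$$r/2\le\mathbb E_x^j|Z_\sigma-Z_0|\le r\,\mathbb E_x^j\ell+Cr(\mathbb E_x^j\ell)^{1/2},$$

and (a) follows.

For (b), the process $|Z-z_j|^2$ is at most $Cr^2$ up to and including time $\sigma$. Its drift is at least $\operatorname{tr}a-CrB\ge c-Cr^2H$. Hence, from every starting state with $f(x)\in V_j$,

$$\mathbb E_x^j\ell\le C+C\,\mathbb E_x^j\int_0^\sigma H(X_u)\,du.$$

Let $\ell_u$ be the load accumulated by time $u$. For $K>0$, we have $(\ell\wedge K)^2\le2\int_0^\sigma(\ell-\ell_u)1\{\ell_u<K\}\,d\ell_u$. The Markov property at time $u$ gives

$$\mathbb E_x^j(\ell\wedge K)^2\le C\,\mathbb E_x^j\ell+C\,\mathbb E_x^j\Big[(\ell\wedge K)\int_0^\sigma H\Big].$$

Apply Young's inequality and let $K\to\infty$ to obtain

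$$\mathbb E_x^j\ell^2\le C\,\mathbb E_x^j\ell+C\,\mathbb E_x^j\Big(\int_0^\sigma H\Big)^2.$$

Now sum over the passages of the root and over all cubes $Q_j$. Each instant belongs to at most $10^d$ of these passages. The loads therefore sum to at most $Cr^{-2}\int_0^{\zeta_1}H$, and the terms $(\int_eH)^2$ sum to at most $C(\int_0^{\zeta_1}H)^2$. Each cube has volume $r^d$, so (1) gives (b). □

Define

$$G_j(x,y)=h^{-d}\,\mathbb E_x^j\int_0^\sigma1\{Y_u\in Q_J(y)\}\,du.$$

The law of a level-$j$ branch depends on $y$ only through $Q_j(y)$. This lets us average over $y$ within that cube while holding the hidden state $x$ fixed. The estimate we need is

$$\Big(r_j^{-d}\int_{Q_j}G_j(x,y)^q\,dy\Big)^{1/q}\le C_0\,r_j^{2-d}\,\mathbb E_x^j\ell \tag{6}$$

for all $j\le J$, all cubes $Q_j$, and all $x$ satisfying (2).

**Proposition 3** Under Assumptions 1 and 2, (6) holds with $q=2$ and $C_0=C$.

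*Proof of Proposition 3.* Put $L_0=\mathbb E_x^j\ell$, which we may assume finite. If $r_j<4\Lambda h$, the claim follows from $G_j\le h^{-d}r_j^2L_0$. Assume from now on that $r_j\ge4\Lambda h$, so that $L_0\ge c$.

*Step 1: A partition of the hidden states.* We choose a bounded number of functions $\phi_i:S\to[0,1]$ and invertible matrices $T_i$ such that, on $f^{-1}(V_0)$:

- the $\phi_i$ sum to one;
- their drifts and covariances are bounded by $CB$;
- $\operatorname{er}(T_iaT_i^\top)\ge\nu>d-1$ wherever $\phi_i>0$.

Under Assumption 2(a), take $\phi_1=1$ and $T_1=I$. Under Assumption 2(b), put $\nu=d-1/2$. Cover $\{\Lambda^{-1}I\preceq a\preceq\Lambda I\}$ by finitely many small neighborhoods of matrices $a_i$, and put $T_i=a_i^{-1/2}$. Compose a subordinate smooth partition of unity with $a(x)$. Itô's formula gives the required bounds.

*Step 2: An equation for the smoothed occupation measure.* Translate by $z_j$, divide space by $r_j$ and time by $r_j^2$, and keep the names $Y,Z,\sigma$. Put $\delta=h/r_j$ and $\tilde B=1+r_jB$. The covariance of $Z$ is unchanged. Its drift, and the drifts and covariances of the $\phi_i$, are bounded by $C\tilde B$. We also have

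$$|\Delta Z|_\infty\le3\Lambda\delta,\qquad |Z_0|_\infty,\ |Z_\sigma|_\infty\ge11/4,\qquad \mathbb E\int_0^\sigma\tilde B^{2d}\,du\le CL_0.$$

Let $\rho$ be the probability density proportional to $\exp\big(-\sqrt{1+|w|^2/(\Gamma\delta)^2}\big)$. Along the segment of any jump of $Z$, $\log\rho(w-\cdot)$ varies by at most $\eta=3\Lambda\sqrt d/\Gamma$. Fix $\Gamma$ so large that $\nu'=e^{-4\eta}\nu>d-1$. Define

$$\mu_s(w)=\mathbb E\int_0^\sigma\tilde B(X_u)^s\rho(w-Z_u)\,du.$$

If $w$ is the rescaled position of $y$, then $G_j(x,y)\le Cr_j^{2-d}\mu_0(w)$. It is therefore enough to bound the $L^2([-1,1]^d)$ norm of $\mu_0$ by $CL_0$.

Write $\phi_{i,u}=\phi_i(X_u)$ and $\rho_{u,s}=\rho(w-Z_{u-}-s\Delta Z_u)$. Apply Itô's formula to $\phi_{i,u}\,\rho(w-Z_u)$, using the integral form of the Taylor remainder at the jumps. The martingale terms are square integrable because $L_0<\infty$. Taking expectations gives

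$$\operatorname{div}\operatorname{div}A_i=\operatorname{div}\beta_i+\gamma_i, \tag{7}$$

where the following are smooth functions of $w$:

$$\begin{aligned}
A_i&=\mathbb E\int_0^\sigma\phi_{i,u-}\Big(\int_0^1(1-s)\rho_{u,s}\,ds\Big)d[Z]_u,\\
\beta_i&=\mathbb E\int_0^\sigma\phi_{i,u}\,\rho_{u,0}\,b\,du+\mathbb E\int_0^\sigma\Big(\int_0^1\rho_{u,s}\,ds\Big)d[\phi_i,Z]_u,\\
\gamma_i&=\mathbb E\big[\phi_{i,\sigma}\rho(w-Z_\sigma)-\phi_{i,0}\rho(w-Z_0)\big]-\mathbb E\int_0^\sigma\rho_{u,0}\,b_{\phi_i}\,du.
\end{aligned}$$

We have $|d[\phi_i,Z]|\le d[\phi_i]+\operatorname{tr}d[Z]$. Also, $\rho(w)\le C$ for $|w|\ge3/4$, uniformly in $\delta$. It follows that

$$|A_i|\le C\mu_0\le C\mu_1,\qquad |\beta_i|+|\gamma_i|\le C(1+\mu_1)\qquad\text{on }[-2,2]^d. \tag{8}$$

In the positive semidefinite order, $A_i$ lies between $e^{-\eta}$ and $e^{\eta}$ times $\frac12\mathbb E\int_0^\sigma\phi_{i,u}\rho_{u,0}\,a\,du$. The matrices $A\succeq0$ with $\sqrt\nu\,|A|\le\operatorname{tr}A$ form a convex cone. Both the trace and the Frobenius norm are monotone on positive semidefinite matrices. Consequently,

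$$\sqrt{\nu'}\,|T_iA_iT_i^\top|\le\operatorname{tr}(T_iA_iT_i^\top),\qquad \sum_i\operatorname{tr}A_i\ge c\mu_0. \tag{9}$$

*Step 3: The Cordes inequality.* Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-1,1]^d$ and supported in $(-2,2)^d$. Put $\psi=\chi^{4d}$ and $\Phi=\psi A_i$. Write $T_i\Phi T_i^\top=(\tau/d)I+\Phi_0$ with $\operatorname{tr}\Phi_0=0$. By (9), $|\Phi_0|^2\le(1/\nu'-1/d)\tau^2$.

Take unitary Fourier transforms. With $\omega=T_i^{-\top}\xi/|T_i^{-\top}\xi|$,

$$\frac{\hat\tau(\xi)}d=\frac{\xi^\top\hat\Phi(\xi)\xi}{|T_i^{-\top}\xi|^2}-\hat\Phi_0(\xi):\Big(\omega\omega^\top-\frac Id\Big).$$

By Plancherel's theorem, the last term has $L^2$ norm at most

$$\big[(1-1/d)(1/\nu'-1/d)\big]^{1/2}\,\|\tau\|_2.$$

The coefficient is smaller than $1/d$ because $\nu'>d-1$. We can therefore absorb this term and obtain

$$\|\psi A_i\|_2\le C\,\big\|\xi^\top\hat\Phi(\xi)\xi/|\xi|^2\big\|_2. \tag{10}$$

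*Step 4: The lower-order terms.* By (7),

$$\operatorname{div}\operatorname{div}\Phi=\operatorname{div}(\psi\beta_i+2A_i\nabla\psi)+(\psi\gamma_i-\beta_i\cdot\nabla\psi-A_i:\nabla^2\psi).$$

By (8), both expressions in parentheses are bounded by $C\chi^{4d-2}(1+\mu_1)$.

On $|\xi|\le1$, we use $|\hat\Phi|\le C\|\Phi\|_1\le CL_0$. On $|\xi|>1$, the function $1/|\xi|$ belongs to $L^{4d}$. The Hölder and Hausdorff–Young inequalities then bound the right side of (10) by

$$CL_0+C\|\chi^{4d-2}\mu_1\|_s,\qquad \frac1s=\frac12+\frac1{4d}.$$

Put $\lambda=1-1/(2d)$. Hölder's inequality gives $\mu_1\le\mu_0^{\lambda}\mu_{2d}^{1-\lambda}$. Moreover, $\chi^{4d-2}=\psi^\lambda$, $1/s=\lambda/2+(1-\lambda)$, and $\|\mu_{2d}\|_1\le CL_0$. Summing over $i$ and using (9), we find

$$\|\psi\mu_0\|_2\le CL_0+C\|\psi\mu_0\|_2^{\lambda}\,L_0^{1-\lambda}.$$

The left side is finite because $\rho$ is bounded. Hence $\|\psi\mu_0\|_2\le CL_0$. □

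**Proposition 4** Suppose that Assumption 1 and (6) hold. Assume either that $q=2$, or that $1<q<2$ and $\tilde f=f$. Then

$$\int_D\mathbb E\big(|F|^q+N^q\big)\,dy\le C\sum_{j=0}^J\big(m_jr_j^{d-2}\big)^{1-q},$$

where $C$ may also depend on $C_0$.

*Proof of Proposition 4.* We use two standard inequalities. Martingale differences $\Delta_i$ satisfy $\mathbb E|\sum_i\Delta_i|^q\le2\sum_i\mathbb E|\Delta_i|^q$ for $1\le q\le2$ (von Bahr and Esseen 1965). Nonnegative variables $\ell_i$ and any filtration $(\mathcal F_i)$ satisfy

$$\Big\|\sum_i\mathbb E[\ell_i\mid\mathcal F_i]\Big\|_2\le2\Big\|\sum_i\ell_i\Big\|_2, \tag{11}$$

which is the dual form of Doob's maximal inequality.

It suffices to treat $F$, since $N$ corresponds to $g=1$. Let $v(x)=\mathbb E_xg(X_t)$. Define $G_j^v$ by inserting the factor $v(X_u)$ in the definition of $G_j$, so that $|G_j^v|\le G_j$.

Let $x_e$ be the initial state of a branch $e$. If $e$ has level $j<J$, let $x_1,x_2,\ldots$ be the initial states of its level-$(j+1)$ passages, and put $R_e=\sum_iG_{j+1}^v(x_i,y)$. At level $J$, put $R_e=h^{-d}\int_e v(X_u)1\{Y_u\in Q_J(y)\}\,du$. In both cases, $R_e$ has conditional mean $G_j^v(x_e,y)$ given $x_e$. Telescoping gives

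$$\mathbb E[F\mid\text{root and branches}]=\sum_{e\in\mathcal B_0}G_0^v(x_e,y)+\sum_{j=0}^J\sum_{e\in\mathcal B_j}\frac{R_e-G_j^v(x_e,y)}{m_j}. \tag{12}$$

When the branches are revealed in order of level, the terms of the double sum are martingale differences.

Fix $j<J$ and a cube $Q_{j+1}$. As $y$ varies in this cube, the states $x_i$ do not change. By Minkowski's inequality and (6),

$$r_{j+1}^{-d}\int_{Q_{j+1}}|R_e|^q\,dy\le Cr_j^{(2-d)q}\Big(\sum_i\mathbb E_{x_i}^{j+1}\ell\Big)^q.$$

The loads of the level-$(j+1)$ passages of $e$ sum to at most $4\ell(e)$. By (11), the expectation of the right side under $\mathbb E_x^j$ is at most

$$Cr_j^{(2-d)q}(\mathbb E_x^j\ell^2)^{q/2}\le Cr_j^{(2-d)q}\,\mathbb E_x^j\ell^2.$$

For $q<2$, the last step uses Proposition 2(a). The same bound holds at level $J$, because there $|R_e|\le h^{2-d}\ell(e)$.

By (5) and Proposition 2(b), the $q$th moments of the level-$j$ differences, summed and integrated over $D$, are at most

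$$Cm_j^{1-q}\,r_j^{(2-d)q}\,r_j^{d-2}=C(m_jr_j^{d-2})^{1-q}.$$

The first sum in (12) has integrated $q$th moment at most $C$, by (6), (11) and (1).

Finally, given the root and the branches, $F$ is a compound Poisson variable. Its conditional variance has expectation at most $\mathbb EN=p_J(y)$, whose integral is at most one. Combining these bounds proves the claim. □

We can now state the main upper bound.

**Theorem 1** (Square-Root Rate) Suppose that Assumptions 1 and 2 hold, and let $m_j=2^{(d-1)j}$. The expected cost of $\hat k(y)$, averaged over $y\in D$, is at most $C(1+t)M$, and

$$\int_Dp_J(y)^2\,\mathbb E\big(\hat k(y)-k_{t,J}(y)\big)^2dy\le\frac CM,\qquad
\int_Dp_J(y)\,\mathbb E\big|\hat k(y)-k_{t,J}(y)\big|\,dy\le\frac C{\sqrt M}.$$

The constant depends only on $d,\Lambda,\Lambda_1,\nu$.

*Proof of Theorem 1.* We have $m_jr_j^d=(m_jr_j^{d-2})^{-1}=2^{-j}$. Proposition 1 gives the cost, and Propositions 3 and 4 give $\int_D\mathbb E(F^2+N^2)\,dy\le C$.

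Let $\bar F$ and $\bar N$ be the sample means. We claim that

$$p_J\,|\hat k-k_{t,J}|\le4\big(|\bar F-\mathbb EF|+|\bar N-\mathbb EN|\big). \tag{13}$$

If $\bar N\ge p_J/2$, the left side is at most $2|\bar F-k_{t,J}\bar N|$. Otherwise it is at most $2p_J\le4|\bar N-p_J|$. Since $|k_{t,J}|\le1$, this proves (13). Squaring and integrating gives the first bound, and the Cauchy–Schwarz inequality gives the second. □

The second integral is the mean absolute error over the window when the observed value is drawn from its stationary law. Since the bounds are uniform in $J$, the smoothing bias can be removed at a bounded cost in simulated time.

**Corollary 1** (Continuous Observations) Suppose that Assumptions 1 and 2 hold with $Y$ continuous and $\tilde f=f$. For almost every $y\in D$ under the law of $Y_0$, there is a finite $C(y)$ such that the expected cost is at most $C(y)M$ for all $J$, and

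$$\limsup_{J\to\infty}\mathbb E\big(\hat k(y)-k_t(y)\big)^2\le C(y)/M.$$

If $k_t$ is Hölder continuous of any order on $D$, then $J=O(\log M)$ levels give $\int_Dp_J\,\mathbb E|\hat k-k_t|\,dy=O(M^{-1/2})$.

*Proof of Corollary 1.* As $J$ increases, $G_j(x,\cdot)$ is a dyadic martingale on $Q_j$. By Doob's inequality, (6) with $q=2$ holds for $\sup_JG_j$. Likewise, $(p_J)$ is a martingale that is bounded in $L^2(D)$, because $p_J^2\le\mathbb EN^2$. Hence $\sup_Jp_J$ is integrable, and the law of $Y_0$ has a density on $D$.

Use these suprema in the proof of Proposition 4, and sum the bounds over all levels. This shows that $\sup_J\mathbb E(F^2+N^2)$ is integrable over $D$. The supremum of (3) over $J$ is integrable as well.

For almost every $y$ under the law of $Y_0$, martingale convergence gives $\inf_Jp_J(y)>0$ and $k_{t,J}(y)\to k_t(y)$. The first claim now follows from (13). For Hölder order $\alpha$, we have $|k_{t,J}-k_t|=O(2^{-\alpha J})$ wherever $p_J>0$, which gives the second. □

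**Corollary 2** (Discrete Chains) Let $X$ be a stationary discrete-time chain. Let $f$ take values in $\mathbb Z^d$, with each coordinate changing by at most one per step. Let $L=2^J$ be sufficiently large, and suppose that $|\tilde f-f|_\infty\le\Lambda$. Assume the following whenever $|f(x)|_\infty<5L$.

- The increment of $\tilde f$ has mean $O(1/L)$ and a second-moment matrix $a(x)$ with $\Lambda^{-1}I\preceq a(x)\preceq\Lambda I$.
- Either Assumption 2(a) holds, or the increment of $a$ has mean and mean square $O(L^{-2})$.

Let $|g|\le1$, and let the horizon be $t\le L^2$ steps. Then the error

$$\sum_{y\in LD\cap\mathbb Z^d}\mathbb P_\pi(Y_0=y)\,\mathbb E|\hat k(y)-k_t(y)|\le\varepsilon$$

is attained with $O(\varepsilon^{-2})$ stationary starts and $O(L^2\varepsilon^{-2})$ expected transitions, on average over $y$.

*Proof of Corollary 2.* Let transitions occur at the rings of a Poisson clock of rate $L^2$, and divide $f$ and $\tilde f$ by $L$. Assumptions 1 and 2 hold with $B$ constant, and each cube $Q_J$ contains one lattice point. Give the final sub-paths exactly $t$ steps. The moment bounds used only that their outputs have second moment at most one, so Theorem 1 applies. □

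**Remark 1** Restarts can also be kept few. Let $d\ge2$ and $\tilde f=f$. By (5) and Proposition 2, the mean number of level-$j$ branches, averaged over $y$, is $O(m_jr_j^{d-2})$. The choice $m_j=2^{(d-2)j}4^{\lceil\log_2(j+1)\rceil}$ preserves Theorem 1 and uses $O((J+1)^3)$ restarts per replication. By comparison, Proposition 2 shows that an unsplit root meets $Q_J(y)$ with average probability $O(h^{d-2})$.

**Remark 2** Stationary starts can be replaced by regenerative cycles, as in Tang, Glynn, and Zheng (2025). Take as the root a cycle of length $\tau$ from a state $z$ with $f(z)\notin V_0$, and impose (1) on that cycle. The right side of (4) is then multiplied by $\mathbb E\tau$, which cancels in the ratio. Theorem 1 follows in the same way, with constants that also depend on $\mathbb E\tau$.

## 4 LOWER BOUNDS AND THE SHARP THRESHOLD

We now ask what any algorithm can achieve when the covariance may depend on the hidden state in an arbitrary way. Let $d\ge2$, fix $t\ge0$, and let $\mathcal K$ be a nonempty compact set of positive definite matrices. In this section, constants may depend on $d$, $t$, $\mathcal K$ and the exponents under discussion.

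Call $(X,f)$ a *$\mathcal K$-process* if $Y$ is continuous and $f$ has drift $|b|\le1$ and covariance $a\in\mathcal K$. A *$\mathcal K$-model* is a $\mathcal K$-process together with a stationary law and a function $|g|\le1$. Such models satisfy Assumption 1 with $\tilde f=f$ and $B=1$. Define the minimax error at budget $n$ by

$$\mathcal E(n)=\sup_J\ \inf_{\hat k}\ \sup_{\mathcal K\text{-models}}\ \int_Dp_J(y)\,\mathbb E\big|\hat k(y)-k_{t,J}(y)\big|\,dy.$$

The infimum is over black-box algorithms that are given $y$ and whose expected cost, averaged over $y\in D$, is at most $n$ on every $\mathcal K$-model.

A *$\mathcal K$-occupation measure* is a measure of the form

$$\mu(A)=\mathbb E_x\int_0^{\zeta_0}1\{Y_u\in A\}\,du,$$

where $(X,f)$ is a $\mathcal K$-process and $|f(x)|_\infty=4$. Let $\theta(\mathcal K)$ be the supremum of those $\theta$ for which

$$\mu(A)\le C\operatorname{vol}(A)^\theta$$

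holds uniformly over these measures and over Borel sets $A\subset D$.

We use the Aleksandrov–Krylov estimate (Krylov 1980, Section 2.2). For an Itô process with bounded drift and uniformly elliptic covariance, it bounds the expected integral of $|\psi(Y_u)|$, up to the exit from a bounded domain, by $C\|\psi\|_{L^d}$. Thus every $\mu$ above has a density, and $1/d\le\theta(\mathcal K)\le1$.

The next proposition turns any occupation measure into a lower bound.

**Proposition 5** Let $\mu$ be a $\mathcal K$-occupation measure and let $n\ge1$. If $\psi:D\to[0,1]$ is Borel and $\int_D\psi^2\,dy\le1/n$, then $\mathcal E(n)\ge c\int\psi\,d\mu$.

*Proof of Proposition 5.* Let $Y^0$ be the stopped observation process that defines $\mu$, and put $Y'_u=3Y^0_{u/9}$. Its covariance lies in $\mathcal K$ and its drift is at most $1/3$. Let $\mu'$ be its occupation measure. Put $\psi'(w)=\psi(w/3)$, extended by zero, so that $\int\psi'\,d\mu'=9\int\psi\,d\mu$.

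*The models.* Fix $J$, and put $\eta=1/(8\sqrt{t+2})$. Give each dyadic cube $Q\subset D$ of side $h$ a sign $s_Q$, and denote its center by $z_Q$. These signs are the only unknown parameters.

The process runs in independent cycles. At the start of a cycle it draws a hidden *mark* $(W,(\xi_Q)_Q)$. The shift $W$ is uniform on $[-2,2]^d$. Given $W$, the $\xi_Q\in\{-1,1\}$ are independent, with means $\eta s_Q\psi'(z_Q-W)$. The cycle then has four phases.

1. $Y$ waits for one time unit at a fixed point outside $V_0$.
2. $Y$ moves to $W+Y'_0$ in one time unit, staying outside $V_0$.
3. $Y$ follows $W+Y'$, with an independent copy of $Y'$, until that copy stops.
4. $Y$ returns to the fixed point in one time unit, staying outside $V_0$.

Phases 2 and 4 can be made continuous because $d\ge2$ and the endpoints of phase 3 have maximum norm at least 10. The mean cycle length $T$ lies in $[3,C]$.

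Include the last $t$ time units of history in the hidden state. If $Y_{u-t}\in Q$, let $g(X_u)$ be the value of $\xi_Q$ in the cycle in progress at time $u-t$. If $Y_{u-t}\notin D$, let $g(X_u)=0$. With its regenerative stationary law, this is a $\mathcal K$-model, and $p_J$ does not depend on the signs.

The cube $z_Q-[-2,2]^d$ contains the support of $\psi'$. The regenerative ratio formula therefore gives, for $y\in Q$,

$$p_J(y)k_{t,J}(y)=s_Q\Delta_J,\qquad \Delta_J=\frac{\eta}{4^dT}\int\psi'(w)\,\frac{\mu'(w+hD)}{h^d}\,dw.$$

Since $\mu'$ has a density, $\Delta_J\to9\eta\,4^{-d}T^{-1}\int\psi\,d\mu$ as $J\to\infty$.

*The information available to an algorithm.* A stationary draw involves at most $t+2$ marks. They are independent and have their original law, because cycle lengths do not depend on the marks. Any other mark affects $f$ or $g$ only after its own waiting phase has been simulated, which costs one unit. A restart within a cycle retains that cycle's mark.

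Consequently, everything observed up to cost $8n$ can be generated from a list of at most $8(t+2)n$ independent marks, together with randomness that does not depend on the signs. One takes the next mark on the list whenever a new one is first needed.

Take $y$ uniform on $D$, and take the signs independent and uniform. By Markov's inequality, the cost exceeds $8n$ with probability at most $1/8$. Condition on $y\in Q$ and on all signs except $s_Q$. The Kullback–Leibler divergence between the two possible laws of one mark is at most

$$4\eta^2\,\mathbb E\psi'(z_Q-W)^2\le4\eta^2/n.$$

For the whole list it is at most $32(t+2)\eta^2=1/2$. By Pinsker's inequality, any guess of $s_Q$ based on the list is wrong with probability at least $1/4$.

The sign of $\hat k(y)$ therefore differs from $s_Q$ with probability at least $1/8$. On that event, $p_J(y)|\hat k(y)-k_{t,J}(y)|\ge\Delta_J$. Hence $\mathcal E(n)\ge\Delta_J/8$, and we let $J\to\infty$. □

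**Theorem 2** (The Minimax Exponent) For $d\ge2$ and every nonempty compact set $\mathcal K$ of positive definite matrices,

$$\sup\{\gamma:\mathcal E(n)=O(n^{-\gamma})\}=\min\{1/2,\ \theta(\mathcal K)\}.$$

Algorithm 1 with $m_j=2^{(d-1)j}$ attains every smaller exponent. Moreover, $\mathcal E(n)\ge cn^{-1/2}$ for all $n\ge1$.

*Proof of Theorem 2.* In Proposition 5, take $\psi=n^{-1/2}$ and the occupation measure of a Brownian motion with covariance in $\mathcal K$. This gives $\mathcal E(n)\ge cn^{-1/2}$.

Next suppose that $\mathcal E(n)=O(n^{-\gamma})$. Taking $\psi=1_A$ and $n=1/\operatorname{vol}(A)$ gives $\mu(A)\le C\operatorname{vol}(A)^\gamma$ for every $\mathcal K$-occupation measure. Thus $\gamma\le\theta(\mathcal K)$.

Conversely, let $0<\gamma<\theta<\min\{1/2,\theta(\mathcal K)\}$, and put $q=1/(1-\gamma)$. Let $A_\lambda\subset D$ be the set on which the density of a $\mathcal K$-occupation measure exceeds $\lambda$. Then $\lambda\operatorname{vol}(A_\lambda)\le C\operatorname{vol}(A_\lambda)^\theta$, so

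$$\operatorname{vol}(A_\lambda)\le C\lambda^{-1/(1-\theta)}.$$

These densities are therefore uniformly bounded in $L^q(D)$.

After diffusive rescaling, a level-$j$ branch is a $\mathcal K$-process started at maximum norm 4. The function $r_j^{d-2}G_j(x,\cdot)$ is its occupation density averaged over dyadic cubes. Averaging does not increase the $L^q$ norm, so Proposition 2(a) gives (6).

Proposition 4 now gives $\int_D\mathbb E(|F|^q+N^q)\,dy\le C$. Apply the von Bahr–Esseen inequality to the $M$ replications and use (13). The integrated error is at most $CM^{1/q-1}=CM^{-\gamma}$, and the average cost is $O(M)$ by Proposition 1. □

We next locate the point at which the square-root rate is lost.

**Theorem 3** (Sharp Threshold) Let $d\ge3$, $1\le\nu\le d$, and $\mathcal K=\{a:I\preceq a\preceq5I,\ \operatorname{er}(a)\ge\nu\}$. The following hold for all sufficiently large $n$.

(a) If $\nu>d-1$, then $cn^{-1/2}\le\mathcal E(n)\le Cn^{-1/2}$.

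(b) If $\nu=d-1$, then $\mathcal E(n)\ge c\sqrt{(\log n)/n}$.

(c) If $\nu<d-1$, then $\mathcal E(n)\ge cn^{-\gamma}$ for some $\gamma<1/2$.

For the class $\mathcal K=\{a:I\preceq a\preceq\kappa I\}$ with $\kappa\ge1$, we have

$$\frac1d\le\theta(\mathcal K)\le\frac1d\Big(1+\frac{d-1}\kappa\Big).$$

In dimension three, this class has $\mathcal E(n)=O(n^{-1/2})$ if and only if $\kappa<4$.

*Proof of Theorem 3.* Part (a) follows from Theorems 1 and 2.

For the other lower bounds, let $\chi$ be a smooth function with values in $[0,1]$ that vanishes near zero and equals one on $[1,\infty)$. Start a driftless diffusion at $(4,0,\ldots,0)$, with covariance

$$a(w)=I+(\kappa-1)\,\chi(|w|/\epsilon)\,\frac{ww^\top}{|w|^2}.$$

On radial functions, at radius $s\ge\epsilon$, its generator is

$$u\mapsto\frac\kappa2\,s^{1-\alpha}(s^{\alpha-1}u')',\qquad \alpha=1+\frac{d-1}\kappa.$$

Let $\psi\ge0$ be a bounded radial function that vanishes outside $\epsilon\le s<1/2$. Let $u$ vanish on $[0,\epsilon]$ and be mapped to $\psi$ by this operator. Itô's formula, applied up to the exit from the ball of radius 5, gives

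$$\int\psi\,d\mu\ge u(5)-u(4)=c\int\psi(s)s^{\alpha-1}\,ds, \tag{14}$$

where $c$ does not depend on $\epsilon$.

Put $\epsilon=n^{-1/d}/5$ and $\psi=1\{\epsilon\le s\le2\epsilon\}$. Then $\int_D\psi^2\le1/n$, and (14) gives $\int\psi\,d\mu\ge cn^{-\alpha/d}$. Whenever $\mathcal K$ contains the matrices $a(w)$, it follows that $\theta(\mathcal K)\le\alpha/d$ and, by Proposition 5, that $\mathcal E(n)\ge cn^{-\alpha/d}$. This proves the stated bounds on $\theta(\mathcal K)$.

The smallest effective rank of the matrices $a(w)$ is $(\kappa+d-1)^2/(\kappa^2+d-1)$, which decreases in $\kappa\ge1$. At

$$\kappa_0=\frac{2(d-1)}{d-2}\le4,$$

this rank equals $d-1$, and $\alpha=d/2$. Taking $\kappa$ slightly larger than $\kappa_0$ proves (c).

For (b), take $\kappa=\kappa_0$ and

$$\psi(s)=c_1(\log n)^{-1/2}(\epsilon/s)^{d/2}\,1\{\epsilon\le s<1/2\}.$$

If $c_1$ is small and $n$ is large, then $\psi\le1$ and $\int_D\psi^2\le1/n$. The right side of (14) is at least $c\sqrt{(\log n)/n}$, and Proposition 5 applies.

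Finally, let $d=3$, so that $\kappa_0=4$. For $\kappa\ge4$, the class $\{I\preceq a\preceq\kappa I\}$ contains the example used for (b). For $\kappa<4$, the eigenvalue vectors $(1,1,1)$, $(\kappa,1,1)$, $(\kappa,\kappa,1)$ and $(\kappa,\kappa,\kappa)$ all have effective rank greater than 2. By convexity of the cone $\{\sqrt\nu\,|a|\le\operatorname{tr}a\}$, Assumption 2(a) holds throughout the class, and Theorem 1 applies. □

**Remark 3** The example explains how the rate is lost. A hidden variable selects a point, and anisotropic noise concentrates the observation near it. Much of the uncertainty in the prediction at $y$ then comes from the rare cycles that select a point close to $y$. Copies made later in a cycle inherit its selection, so splitting cannot produce more such cycles. The proof of Proposition 5 also applies to algorithms that can inspect the hidden state, provided that each restart is charged one additional unit.

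## 5 CONCLUSION AND FUTURE WORK

Under Assumptions 1 and 2, conditioning on a diffusive observation costs a bounded factor more than averaging over stationary starts, on average over the window and at any resolution. When the covariance depends arbitrarily on the hidden state, the same estimator attains the minimax exponent for continuous paths with bounded drift. For $d\ge3$, the square-root rate is lost exactly when the guaranteed effective rank falls to $d-1$.

Several questions remain. Our constants grow quickly with $d$, and we have not tested the estimator numerically. For diffusions, the analysis assumes exact paths and exit times, so the effect of time discretization is still to be determined. The drift assumption excludes the singular pushing that a reflecting hidden boundary can exert on the observation. The lower bounds use a general bounded $g$, and we have not proved them for the special case $g=f$. Finally, Theorem 2 reduces the exponent below the threshold to $\theta(\mathcal K)$, which we bound but do not evaluate in general.

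## REFERENCES

Bayer, C., and J. Schoenmakers. 2014. "Simulation of Forward-Reverse Stochastic Representations for Conditional Diffusions". *Annals of Applied Probability* 24(5):1994–2032.

Bisewski, K., D. Crommelin, and M. Mandjes. 2019. "Rare Event Simulation for Steady-State Probabilities via Recurrency Cycles". *Chaos* 29(3):033131.

Cordes, H. O. 1956. "Über die erste Randwertaufgabe bei quasilinearen Differentialgleichungen zweiter Ordnung in mehr als zwei Variablen". *Mathematische Annalen* 131:278–312.

Dalalyan, A., and M. Reiß. 2007. "Asymptotic Statistical Equivalence for Ergodic Diffusions: The Multidimensional Case". *Probability Theory and Related Fields* 137:25–47.

Del Moral, P., and L. M. Murray. 2015. "Sequential Monte Carlo with Highly Informative Observations". *SIAM/ASA Journal on Uncertainty Quantification* 3(1):969–997.

Delyon, B., and Y. Hu. 2006. "Simulation of Conditioned Diffusion and Application to Parameter Estimation". *Stochastic Processes and their Applications* 116(11):1660–1675.

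Fabes, E. B., and D. W. Stroock. 1984. "The $L^p$-Integrability of Green's Functions and Fundamental Solutions for Elliptic and Parabolic Equations". *Duke Mathematical Journal* 51(4):997–1016.

Fournié, E., J.-M. Lasry, J. Lebuchoux, and P.-L. Lions. 2001. "Applications of Malliavin Calculus to Monte-Carlo Methods in Finance. II". *Finance and Stochastics* 5(2):201–236.

Giles, M. B., and A.-L. Haji-Ali. 2024. "Multilevel Path Branching for Digital Options". *Annals of Applied Probability* 34(5):4836–4862.

Glasserman, P., P. Heidelberger, P. Shahabuddin, and T. Zajic. 1999. "Multilevel Splitting for Estimating Rare Event Probabilities". *Operations Research* 47(4):585–600.

Guerra, A., B. Raiţă, and M. R. I. Schrecker. 2024. "Compensation Phenomena for Concentration Effects via Nonlinear Elliptic Estimates". *Ars Inveniendi Analytica*.

Krylov, N. V. 1980. *Controlled Diffusion Processes*. New York: Springer.

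Kuo, H.-J., and N. S. Trudinger. 2007. "New Maximum Principles for Linear Elliptic Equations". *Indiana University Mathematics Journal* 56(5):2439–2452.

Lim, E., and P. W. Glynn. 2023. "Simulation-Based Prediction". *Operations Research* 71(1):47–60.

Pucci, C. 1966. "Operatori ellittici estremanti". *Annali di Matematica Pura ed Applicata* 72:141–170.

Saporiti, R., F. Nobile, and A. Jasra. 2026. "Multilevel Markov Chain Monte Carlo for a Class of Partially Observed Diffusions with Noiseless Observations". arXiv:2612.00241.

Talenti, G. 1965. "Sopra una classe di equazioni ellittiche a coefficienti misurabili". *Annali di Matematica Pura ed Applicata* 69:285–304.

Tang, Y., P. W. Glynn, and Z. Zheng. 2025. "Parallel Simulation-Based Prediction in Discrete-Time Discrete-State-Space Markov Chains with GPU Implementation". In *Proceedings of the 2025 Winter Simulation Conference*.

Villén-Altamirano, M., and J. Villén-Altamirano. 1991. "RESTART: A Method for Accelerating Rare Event Simulations". In *Queueing, Performance and Control in ATM*, 71–76. Amsterdam: Elsevier.

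von Bahr, B., and C.-G. Esseen. 1965. "Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$". *Annals of Mathematical Statistics* 36(1):299–303.
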